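\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}

\title{\bf Chaos in quantum channels\\ from the Schmidt decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Hosur, Qi, Roberts and Yoshida that expresses the operator-averaged out-of-time-order correlator of a finite-dimensional system at infinite temperature through the second R\'enyi entropy of the evolution operator. We insert the Schmidt decomposition of that operator into the correlator. The two operator averages then set all four Schmidt labels equal, and the purity is what remains. We recover their bound on the mutual information, and their bound on the tripartite information when the average is small for two disjoint output regions. A swap gate shows that one region is not enough. The same calculation gives the known formula for the regularized thermal correlator and, for qubits, the known formulas for higher integer R\'enyi entropies.
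\end{abstract}

\tableofcontents

\section{Introduction}

A quantum system can hide a local disturbance by spreading it over many degrees of freedom. There are two familiar ways to detect this. One can check that small parts of the output carry little information about the input, which is called scrambling \cite{HP,SS}. Or one can check that operators which commute initially stop commuting later. This is the butterfly effect, and it is measured by out-of-time-order (OTO) correlators \cite{ShS,MSS}.

Hosur, Qi, Roberts and Yoshida \cite{HQRY} connected the two. Let $U$ be any unitary on a space of finite dimension $2^n$, with input $AB$ and output $CD$, where $A$ and $D$ have dimensions $2^a$ and $2^d$. Let $F_{AD}$ be the infinite-temperature OTO correlator, averaged over complete bases of operators on $A$ and on $D$. Their main result is
\be
F_{AD}=2^{\,n-a-d-S^{(2)}_{AC}}, \label{intro-main}
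\ee
where $S^{(2)}_{AC}$ is the second R\'enyi entropy of $AC$ when $U$ is regarded as a state. It leads to a bound on the tripartite information. If $D'$ is any subsystem of $C$, then
\be
F_{AD},\,F_{AD'}\le\epsilon
\quad\Longrightarrow\quad
I_3(A:C:D)\le I_{3,\min}+2\log_2\frac{\epsilon}{\epsilon_{\min}}, \label{intro-I3}
\ee
with $I_{3,\min}=-2a$ and $\epsilon_{\min}=4^{-a}$. The introduction of \cite{HQRY} displays this implication with a single average, but the derivation there varies the output partition. The second average is made explicit in \cite{DHW}, with $D'=C$. It cannot be omitted: with only $F_{AD}\le\epsilon$ for one fixed $D$, the implication is false (\S\ref{sec:examples}).

The derivations of \eqref{intro-main} that we know rewrite both sides until they agree. In \cite{HQRY}, the correlator is reduced by partial traces to an eight-index contraction of four copies of $U$, which is then matched to $\tr\rho_{AC}^2$. A diagrammatic treatment is also given in \cite{YK}. Styliaris, Anand and Zanardi \cite{SAZ} write the correlator as a trace of swap operators on two replicas of the system, and use Zanardi's formula \cite{Zanardi} to write the operator entanglement as the same trace. One can also convert both sides into the norm of the reduced channel from $A$ to $C$, as in \cite{SAZ,ZA}.

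In this paper, we will leave the right-hand side alone. It is a function of the Schmidt coefficients of $U$, so we substitute the Schmidt decomposition of $U$ into the left-hand side. The four copies of $U$ and $U^\dagger$ then carry four labels $k,l,m,p$, and the two averages give
\be
\underbrace{\delta_{kl}\,\delta_{mp}}_{\text{average over }A}\;
\underbrace{\delta_{lm}\,\delta_{pk}}_{\text{average over }D}.
\ee
Only the terms $k=l=m=p$ survive, and their sum is the purity. This is the entire argument.

Both of its ingredients are standard. The completeness relation for operator bases is already used in \cite{HQRY}. The Schmidt decomposition of an operator appears in \cite{Zanardi,Nielsen}, and in \cite{AZ} it defines the purity that is afterwards matched to an OTO average by swap operators. What we add is to evaluate the average directly in the Schmidt basis, which we have not seen done.

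We fix notation in \S\ref{sec:channels}. We prove \eqref{intro-main} in \S\ref{sec:average} and \eqref{intro-I3} in \S\ref{sec:information}, and look at two examples in \S\ref{sec:examples}. In \S\ref{sec:discussion} we compare the proof with the earlier ones. Finite temperature and higher order correlators are treated in Appendix~\ref{app}.

\section{Unitary channels as states}\label{sec:channels}

Let $U:A\otimes B\to C\otimes D$ be unitary. The four spaces have finite dimensions $2^a,2^b,2^c,2^d$, with $a+b=c+d=n$. For qubits these exponents count sites, but we never need them to be integers. We assume nothing about the relative sizes or positions of the regions. A subsystem always means a tensor factor.

\subsection{Entanglement of the channel}

To a linear map $X$ we associate the vector $\sum_x\ket{x}\otimes X\ket{x}$, where $x$ runs over an orthonormal basis of the input. For $AB$ we use the product of the bases of $A$ and $B$. This correspondence is linear, respects tensor products, and turns $\tr\{X^\dagger X'\}$ into the inner product of vectors. The state of the channel is the unit vector
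\be
\ket{U}=2^{-n/2}\sum_x \ket{x}_{AB}\otimes U\ket{x}_{CD}.
\ee
Take its Schmidt decomposition across the cut $AC\,|\,BD$, and read the Schmidt vectors as maps $X_k:A\to C$ and $Y_k:B\to D$. This gives
\be
U=2^{n/2}\sum_k\sqrt{\lambda_k}\;X_k\otimes Y_k,
\qquad
\tr\{X_k^\dagger X_l\}=\tr\{Y_k^\dagger Y_l\}=\delta_{kl}. \label{schmidt}
\ee
The $\lambda_k$ are the nonzero eigenvalues of the reduced state $\rho_{AC}$, so its entropies are
\be
S_{AC}=-\sum_k\lambda_k\log_2\lambda_k,
\qquad
S^{(2)}_{AC}=-\log_2\sum_k\lambda_k^2. \label{entropies}
\ee

\subsection{Scrambling}

Following \cite{HQRY}, we measure scrambling by the negativity of
\be
I_3(A:C:D)=I(A:C)+I(A:D)-I(A:CD),
\ee
where $I(A:C)=S_A+S_C-S_{AC}$. Since $U$ is unitary, the whole input $AB$ and the whole output $CD$ are each maximally mixed, and so are their subsystems. Since $\ket{U}$ is pure, $S_{ACD}=S_B=b$. Hence $I(A:CD)=a+n-b=2a$, and
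\be
I_3(A:C:D)=-2a+I(A:C)+I(A:D)\ \ge\ -2a. \label{I3}
\ee

\section{From the butterfly effect to scrambling}

\subsection{The averaged OTO correlator}\label{sec:average}

Choose any bases of Hermitian operators $A_j$ on $A$ and $D_i$ on $D$ with
\be
\tr\{A_jA_{j'}\}=2^a\delta_{jj'},\qquad \tr\{D_iD_{i'}\}=2^d\delta_{ii'}.
\ee
For qubits, the Pauli strings will do. Write $\E_j$ and $\E_i$ for the uniform averages over the $4^a$ and $4^d$ basis elements, and put $D_i(t)=U^\dagger D_iU$, as for $U=e^{-iHt}$. We will show that, for every unitary $U$,
\be
F_{AD}:=2^{-n}\,\E_i\E_j\tr\{D_i(t)\,A_j\,D_i(t)\,A_j\}
=2^{\,n-a-d-S^{(2)}_{AC}}. \label{main}
\ee

We need only the completeness of the bases: for operators $M,N$ on $A$,
\be
\E_j\tr\{M A_j N A_j\}=2^{-a}\tr M\,\tr N, \label{complete}
\ee
and likewise on $D$. To check this, note that the square matrix whose $j$th row lists the entries of $2^{-a/2}A_j$ has orthonormal rows, hence orthonormal columns. As $A_j$ is Hermitian, this says
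$\E_j\,(A_j)_{\mu\nu}(A_j)_{\sigma\tau}=2^{-a}\delta_{\mu\tau}\delta_{\nu\sigma}$.
Multiplying by $M_{\tau\mu}N_{\nu\sigma}$ and summing gives \eqref{complete}.

Now substitute \eqref{schmidt} into $\tr\{U^\dagger D_iUA_jU^\dagger D_iUA_j\}$, with labels $k,l,m,p$ from left to right. Each term is the trace of a tensor product, so it factorizes. The operator $A_j$ appears only in the first factor, and $D_i$ only in the second. After cycling $Y_p$ to the front, \eqref{complete} evaluates both:
\begin{align}
F_{AD}
&=2^{n}\sum_{klmp}\sqrt{\lambda_k\lambda_l\lambda_m\lambda_p}\;
\underbrace{\E_j\tr\{X_k^\dagger X_l\,A_j\,X_m^\dagger X_p\,A_j\}}_{2^{-a}\,\delta_{kl}\,\delta_{mp}}\;
\underbrace{\E_i\tr\{Y_pY_k^\dagger\,D_i\,Y_lY_m^\dagger\,D_i\}}_{2^{-d}\,\delta_{pk}\,\delta_{lm}}
\notag\\
&=2^{\,n-a-d}\sum_k\lambda_k^2. \label{proof}
\end{align}
By \eqref{entropies}, this is \eqref{main}, and the proof is complete.

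There are at most $2^{\min(a+c,\,b+d)}$ coefficients $\lambda_k$, and they sum to one. So \eqref{proof} also gives
\be
F_{AD}\ge\max(4^{-a},4^{-d}).
\ee
In particular, $F_{AD}\ge\epsilon_{\min}=4^{-a}$, and equality is possible only if $d\ge a$.

\subsection{Mutual and tripartite information}\label{sec:information}

Next, we show that every subsystem $R$ of $C$, including $C$ itself, obeys
\be
I(A:R)\le 2a+\log_2F_{AD}. \label{mutual}
\ee
Let $R$ have dimension $2^r$. The rest of $C$ has entropy $c-r$, so subadditivity of the entropy ($S_{PQ}\le S_P+S_Q$ for any two subsystems of any state \cite{NC}) gives $S_{AC}\le S_{AR}+c-r$. Concavity of the logarithm in \eqref{entropies} gives $S_{AC}\ge S^{(2)}_{AC}$. Using \eqref{main} and $n=c+d$, we get
\be
S_{AR}\ \ge\ S^{(2)}_{AC}-c+r\ =\ r-a-\log_2F_{AD}.
\ee
Since $I(A:R)=a+r-S_{AR}$, this is \eqref{mutual}.

Thus, an average over one output region bounds the information about $A$ \emph{outside} that region. To bound the information in $D$ itself, take any subsystem $D'$ of $C$. Then $D$ lies outside $D'$, and \eqref{mutual}, applied to the output partition into $D'$ and its complement, gives $I(A:D)\le2a+\log_2F_{AD'}$. Inserting both bounds into \eqref{I3}, we find
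\be
I_3(A:C:D)\le-2a+\log_2\frac{F_{AD}}{\epsilon_{\min}}+\log_2\frac{F_{AD'}}{\epsilon_{\min}}. \label{I3-bound}
\ee
When both averages are at most $\epsilon$, this yields \eqref{intro-I3}.

\subsection{Examples}\label{sec:examples}

\subsubsection*{Swap gate}

Let $U$ exchange two qubits, with $A$ the first input and $D$ the second output. The state $\ket{U}$ consists of an EPR pair on $AD$ and an EPR pair on $BC$. Then $S^{(2)}_{AC}=2$, so $F_{AD}=1/4=\epsilon_{\min}$. If this one average were enough in \eqref{intro-I3}, we would have $I_3=-2$. In fact $I(A:C)=0$ and $I(A:D)=2$, so $I_3=0$. The information has moved into $D$ without being spread out. The second average detects this: for $D'=C$ we have $F_{AD'}=1$, and \eqref{I3-bound} holds with equality.

\subsubsection*{Perfect tensor}

Consider the two-qutrit gate $\ket{x,y}\mapsto\ket{-x-y,\,y-x}$ of \cite{HQRY}, with arithmetic modulo $3$. Any two of the four linear forms $x$, $y$, $-x-y$, $y-x$ are independent, so any two legs of $\ket{U}$ are maximally mixed. With $a=d=\log_23$ and $D'=C$, both averages equal $1/9=\epsilon_{\min}$ and $I_3=-2a$. Again \eqref{I3-bound} is saturated, now at the minimum of $I_3$.

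\section{Discussion}\label{sec:discussion}

The earlier proofs of \eqref{main} are not long, so let us say exactly what has been removed. Each introduces an intermediate object: a contraction of four tensors, a trace of swaps on a replicated system, or a reduced channel. Each then needs two identifications, one of that object with the correlator and one with the purity. In \eqref{proof} there is no intermediate object and no second identification. We use no replica, swap operator, diagram or partial trace of an evolved operator, and we never compute a matrix element of $\rho_{AC}$. The price is the Schmidt decomposition of a pure state, which is the usual way to define its entanglement in the first place.

The calculation also shows why the cut is $AC\,|\,BD$. This is the cut that puts the operators on $A$ and the operators on $D$ in different tensor factors, so that they can be averaged separately. It shows why the time ordering matters, too. Because $A_j$ and $D_i(t)$ alternate, the two averages pair the four labels in different ways, and together they join them into a single cycle.

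\appendix

\section{Extensions of Eq.~\eqref{main}}\label{app}

\subsubsection*{Finite temperature}

In \eqref{schmidt} and \eqref{proof}, unitarity entered only through the norm $\tr\{U^\dagger U\}=2^n$. For any nonzero map $K:A\otimes B\to C\otimes D$, the decomposition \eqref{schmidt} holds with $2^{n/2}$ replaced by $(\tr\{K^\dagger K\})^{1/2}$. The same calculation then gives
\be
\E_i\E_j\tr\{K^\dagger D_iK\,A_j\,K^\dagger D_iK\,A_j\}
=(\tr\{K^\dagger K\})^2\;2^{-a-d-S^{(2)}_{AC}},
\ee
with the entropy taken in the normalized state associated with $K$.

For a Hamiltonian $H$, put $y=e^{-\beta H/4}$, $Z(\beta)=\tr e^{-\beta H}$ and $K=y\,e^{-iHt}$. Then $\tr\{K^\dagger K\}=Z(\beta/2)$ and $K^\dagger D_iK=yD_i(t)y$. The state associated with $K$ is the thermofield double at inverse temperature $\beta/2$, evolved for time $t$. Therefore
\be
\frac{\E_i\E_j\tr\{yD_i(t)\,yA_j\,yD_i(t)\,yA_j\}}{Z(\beta)}
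=\frac{Z(\beta/2)^2}{Z(\beta)}\;2^{-a-d-S^{(2)}_{AC}(\beta/2)}.
\ee
This is the finite-temperature formula of \cite{HQRY}; see also \cite{AZ}. It concerns the regularized correlator of \cite{MSS}, in which the thermal weight is split into four equal parts. We make no claim about other regularizations.

\subsubsection*{Higher order correlators}

Roberts and Yoshida \cite[App.~F.3]{RY} related $2q$-point OTO averages to the $q$th R\'enyi entropy. Their relation also follows from \eqref{schmidt}. Take a system of qubits and an integer $q\ge2$. Let $P_1,\dots,P_q$ and $Q_1,\dots,Q_q$ be independent uniformly random Pauli strings on $A$ and on $D$, respectively. Put $\mathcal A_s=P_sP_{s+1}$ and $\mathcal D_s=Q_sQ_{s+1}$, with $s$ taken modulo $q$. We will show that
\be
2^{-n}\,\E\tr\{\mathcal D_1(t)\,\mathcal A_1\cdots\mathcal D_q(t)\,\mathcal A_q\}
=2^{(q-1)(n-a-d)}\sum_k\lambda_k^q. \label{higher}
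\ee

Since \eqref{complete} holds for all $N$, we have $\E\,P_sMP_s=2^{-a}(\tr M)\,I$. By cyclicity of the trace and independence,
\be
\E\tr\{M_1\mathcal A_1\cdots M_q\mathcal A_q\}
=\E\tr\{(P_1M_1P_1)\cdots(P_qM_qP_q)\}
=2^{-(q-1)a}\prod_s\tr M_s,
\ee
and likewise on $D$. Substitute \eqref{schmidt} into the left-hand side of \eqref{higher}, with label $k_s$ for the $s$th copy of $U^\dagger$ and $l_s$ for the $s$th copy of $U$. Each term factorizes as before. In the first factor $M_s=X_{k_s}^\dagger X_{l_s}$, which forces $k_s=l_s$. In the second, $M_s=Y_{l_{s-1}}Y_{k_s}^\dagger$, which forces $l_{s-1}=k_s$. So all $2q$ labels agree. The prefactor is $2^{-n}\,2^{qn}\,2^{-(q-1)(a+d)}$, and \eqref{higher} follows.

\begin{thebibliography}{99}

\bibitem{HP} P.~Hayden and J.~Preskill, ``Black holes as mirrors: quantum information in random subsystems,'' JHEP {\bf 09} (2007) 120, arXiv:0708.4025.

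\bibitem{SS} Y.~Sekino and L.~Susskind, ``Fast scramblers,'' JHEP {\bf 10} (2008) 065, arXiv:0808.2096.

\bibitem{ShS} S.~H.~Shenker and D.~Stanford, ``Black holes and the butterfly effect,'' arXiv:1306.0622.

\bibitem{MSS} J.~Maldacena, S.~H.~Shenker and D.~Stanford, ``A bound on chaos,'' arXiv:1503.01409.

\bibitem{HQRY} P.~Hosur, X.-L.~Qi, D.~A.~Roberts and B.~Yoshida, ``Chaos in quantum channels,'' JHEP {\bf 02} (2016) 004, arXiv:1511.04021.

\bibitem{DHW} D.~Ding, P.~Hayden and M.~Walter, ``Conditional mutual information of bipartite unitaries and scrambling,'' arXiv:1608.04750.

\bibitem{YK} B.~Yoshida and A.~Kitaev, ``Efficient decoding for the Hayden-Preskill protocol,'' arXiv:1710.03363.

\bibitem{SAZ} G.~Styliaris, N.~Anand and P.~Zanardi, ``Information scrambling over bipartitions: equilibration, entropy production, and typicality,'' arXiv:2007.08570.

\bibitem{Zanardi} P.~Zanardi, ``Entanglement of quantum evolutions,'' Phys.\ Rev.\ A {\bf 63} (2001) 040304.

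\bibitem{ZA} P.~Zanardi and N.~Anand, ``Information scrambling and chaos in open quantum systems,'' arXiv:2012.13172.

\bibitem{Nielsen} M.~A.~Nielsen et al., ``Quantum dynamics as a physical resource,'' Phys.\ Rev.\ A {\bf 67} (2003) 052301.

\bibitem{AZ} N.~Anand and P.~Zanardi, ``BROTOCs and quantum information scrambling at finite temperature,'' Quantum {\bf 6} (2022) 746, arXiv:2111.07086.

\bibitem{NC} M.~A.~Nielsen and I.~L.~Chuang, {\em Quantum Computation and Quantum Information}, Cambridge University Press, 2000.

\bibitem{RY} D.~A.~Roberts and B.~Yoshida, ``Chaos and complexity by design,'' JHEP {\bf 04} (2017) 121, arXiv:1610.04903.

\end{thebibliography}

\end{document}
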